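\documentclass{article}
\usepackage{parskip}
\usepackage[margin=1.3in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{Greedy MAP Inference and Log-Determinants from\\ Few Entries of a Well-Conditioned DPP Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy selection is the standard method for MAP inference in determinantal point processes (DPPs). To select a constant fraction of $d$ items, its usual implementations read $\Theta(d^2)$ kernel entries and take cubic time. We show that almost all entries can be ignored when the condition number $\kappa$ and the accuracy $\varepsilon$ are constants. The diagonal, the large entries and a random sample of the others, $d^{2-\Omega(1/(\sqrt\kappa\log(1/\varepsilon)))}$ entries in all, determine every principal log-determinant up to $\varepsilon$ per item. Given the positions of the large entries, a complete greedy run with slack $\varepsilon$ in each step takes time of the same form, which is sublinear in the size of the kernel. Without these positions it takes $O(d^2)$ time. We prove matching lower bounds against adaptive entry queries and against linear sketches. For kernels without large off-diagonal entries, $\kappa\ge8$ and small $\varepsilon$, greedy inference and log-determinant estimation therefore both have complexity $d^{2-\Theta(1/(\sqrt\kappa\log(1/\varepsilon)))}$.
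\end{abstract}

\section{Introduction}

A determinantal point process (DPP) with kernel $L\in\mathbb R^{d\times d}$ gives each set $X$ of items a probability proportional to the principal minor $\det L_X$. It is a common model of diversity in machine learning \cite{kt}. Finding the most probable set, called MAP inference, is NP-hard. In practice one adds items greedily, relying on the submodularity of $X\mapsto\log\det L_X$.

Han, Kambadur, Park and Shin \cite{hkps} asked how fast this greedy procedure can be made. They combined random partitions, random batches, Chebyshev expansions and shared random vectors into an approximate implementation with running time $O(d^3)$. Their bound treats the polynomial degree and the number of linear solver iterations as constants, which is justified when the condition number of $L$ is bounded. They also noted that sparse kernels allow further savings. Later implementations select $k$ items exactly in $O(dk^2)$ time \cite{czz,hemmi}, which is still cubic for $k=\Theta(d)$.

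For a dense kernel, one would expect $d^2$ to be the limit. It is the cost of one matrix-vector product, and a summary that preserves the quadratic form of a positive semidefinite matrix needs $\Omega(d^2)$ bits \cite{andoni}. In this paper, we show that well-conditioned kernels allow a polynomial saving over $d^2$, and we determine the order of the saving.

{\bf Contribution.}
Let the eigenvalues of $L$ lie in $[1,\kappa]$, and let $\kappa$ and the accuracy $\varepsilon$ be constants. Let $n=\Theta(\sqrt\kappa\log(1/\varepsilon))$ be the degree of the Chebyshev expansion that approximates the logarithm on this interval. We call an off-diagonal entry \emph{large} if its absolute value exceeds $d^{-1/4}$, and we call $L$ \emph{incoherent} if it has no large entry. This is a mild condition, since the root mean square of the entries is $O(d^{-1/2})$.

First, we order all $d$ items so that every step is within $\varepsilon$ of the best marginal gain (Theorem~\ref{thm:greedy}). This takes $O(\log^2d)$ matrix-vector products in total. It can also be done in time $d^{2-\Omega(1/n)}$ if the kernel is incoherent or its large entries are listed, and hence in time $O(d^2)$ without that assumption. The first $k$ items achieve a $1-1/e$ fraction of the best log-determinant of size $k$, up to an additive $\varepsilon k$.

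Next, we show that one sample serves all subsets at once (Theorem~\ref{thm:sketch}). For every kernel with eigenvalues in $[1,\kappa]$, a sketch of $d^{2-\Omega(1/n)}$ entries gives $\log\det L_X$ within $\varepsilon|X|$ for all $2^d$ sets $X$.

Finally, we prove that these exponents have the right form (Theorems~\ref{thm:lower} and~\ref{thm:map}). For $\kappa\ge8$ and small $\varepsilon$, both greedy ordering and the estimation of $\log\det L$ within $\varepsilon d$ need $d^{2-O(1/n)}$ queries, even on incoherent kernels. The queries may be adaptively chosen entries or non-adaptive linear measurements. For large $\kappa$, any constant approximation ratio for size-constrained MAP inference needs $d^{2-O(1/\sqrt\kappa)}$ queries, whether or not the algorithm is greedy. So the Chebyshev degree, which is a multiplicative factor in \cite{hms,hkps}, determines the exponent of the problem.

{\bf Related work.}
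We know of no earlier subquadratic algorithm with the greedy guarantee for dense kernels and $k=\Theta(d)$, and of no earlier subquadratic sketch with the accuracy above. Greedy MAP inference is pivoted Cholesky factorization; see \cite{is} for a recent account. Our outer loop uses decreasing thresholds \cite{bv} and random batches with filtering, as in parallel submodular maximization \cite{brs,fmz}. The diagonal estimator is from \cite{bks}, and unbiased entry sampling is from \cite{am}.

Sublinear spectrum estimation is known for normalized graph matrices \cite{cksv,bkm}. For general matrices with bounded entries, sampling gives the eigenvalues within $\varepsilon d$ \cite{bddmr}, which says nothing about a spectrum in $[1,\kappa]$. The work closest to our upper bounds estimates traces of powers of one matrix from few samples or entries \cite{kv,ko}. A similar effect underlies the classical simulation of quantum query algorithms \cite{aa,bggs}. Here we need either all diagonal entries in subquadratic total time, or all principal submatrices at once.

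Our lower bounds use moment matching, a standard tool in property estimation \cite{wy}. The second moment calculation for linear sketches follows the spiked matrix method of \cite{lnw,lw}. The tool for adaptive queries, Lemma~\ref{lem:chaos}, is a variant of the Fourier growth bounds for decision trees \cite{tal,ssw}; martingales were used for such bounds in \cite{gtw}. Those bounds count all subsets of the queried positions. Ours counts only the members of a prescribed family, and this is what brings the exponent close to two.

{\bf Organization.}
Section~\ref{sec:prelim} contains the background. Sections~\ref{sec:greedy} and~\ref{sec:sketch} present the algorithm and the sketch, and Section~\ref{sec:lower} states the lower bounds. All proofs are in Section~\ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

The items are $[d]=\{1,\dots,d\}$. We write $L_{X,Y}$ for the submatrix with rows $X$ and columns $Y$, and $L_X=L_{X,X}$. The symbol $\norm{\cdot}$ denotes the Euclidean or spectral norm, $\norm\cdot_F$ the Frobenius norm, and $\norm\cdot_p$ the $L^p$ norm of a random variable. Logarithms are natural unless a base is shown.

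Throughout, $\kappa\ge2$ and $\varepsilon\in(0,1/2]$ are fixed and known, and $d$ is sufficiently large in terms of them. Multiplicative constants in $O(\cdot)$ may depend on $\kappa$ and $\varepsilon$. Constants hidden in exponents do not. Time means arithmetic operations and comparisons, and reading an entry costs one unit.

\subsection{Determinantal Point Processes}

A \emph{kernel} will mean a real symmetric $d\times d$ matrix $L$ with eigenvalues in $[1,\kappa]$. MAP inference with size $k$ asks for a set attaining
\[
\OPT_k=\max_{|X|=k}\log\det L_X .
\]
Every row of $L$ has norm at most $\kappa$, so there are at most $\kappa^2d^{3/2}$ large entries. One scan lists them in $O(d^2)$ time. A typical incoherent kernel is $I+\Phi^\top\Phi$, where the columns of $\Phi$ are independent uniform unit vectors in dimension $\Theta(d)$.

\subsection{Greedy Submodular Maximization}

For any item $i$, inside or outside $X$, define the marginal gain
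\[
\Lambda_i(X)=\log\det L_{X\cup\{i\}}-\log\det L_{X\setminus\{i\}} .
\]
By submodularity, $\Lambda_i(X)$ does not increase as $X$ grows. Cramer's rule gives
\begin{equation}\label{eq:cramer}
\Lambda_i(Y)=-\log\,(L_Y^{-1})_{ii}\in[0,\log\kappa]\qquad\text{for }i\in Y .
\end{equation}
An ordering $i_1,\dots,i_d$ of the items, with prefixes $X_t=\{i_1,\dots,i_t\}$, is \emph{$\varepsilon$-greedy} if
\[
\Lambda_{i_t}(X_{t-1})\ge\max_{i\notin X_{t-1}}\Lambda_i(X_{t-1})-\varepsilon\qquad\text{for every }t .
\]
This notion does not change when $L$ is rescaled, so only the condition number matters for it. In our normalization the objective is monotone. The usual argument \cite{nwf} then gives $\OPT_k-\log\det L_{X_t}\le(1-1/k)(\OPT_k-\log\det L_{X_{t-1}})+\varepsilon$. Hence, as in \cite[Theorem 1]{hkps},
\begin{equation}\label{eq:ratio}
\log\det L_{X_k}\ge(1-1/e)\OPT_k-\varepsilon k\qquad\text{for every }k .
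\end{equation}

\subsection{Chebyshev Approximations}

Set
\[
n=\left\lceil\tfrac12\sqrt\kappa\,\log(32/\varepsilon)\right\rceil,\qquad\eta=\varepsilon/4 .
\]
There are polynomials $p_{\rm inv}$ and $p_{\log}$ of degree at most $n$ such that
\begin{equation}\label{eq:poly}
|1-x\,p_{\rm inv}(x)|\le\eta/4,\qquad|\log x-p_{\log}(x)|\le\varepsilon/2\qquad\text{for }x\in[1,\kappa].
\end{equation}
To see this, let $\sigma=(\sqrt\kappa-1)/(\sqrt\kappa+1)\le e^{-2/\sqrt\kappa}$, and let $T_n$ be the Chebyshev polynomial. The choice $1-xp_{\rm inv}(x)=T_n(\frac{\kappa+1-2x}{\kappa-1})/T_n(\frac{\kappa+1}{\kappa-1})$ has error at most $2\sigma^n\le\eta/4$. For $x=\frac{\kappa+1}2+\frac{\kappa-1}2\cos\phi$, the function $\log x$ equals a constant minus $2\sum_{r\ge1}(-\sigma)^r\cos(r\phi)/r$. Truncating at degree $n\ge\sqrt\kappa$ leaves an error of at most $\sqrt\kappa\,\sigma^n/n\le\varepsilon/2$.

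We write $p_{\rm inv}(\kappa x)=\sum_{r=0}^nc_rx^r$ and $p_{\log}(\kappa x)=\sum_{r=0}^nc'_rx^r$. These coefficients do not depend on $d$.

\section{Subquadratic Greedy DPP Inference}\label{sec:greedy}

\subsection{Key Ideas}

{\bf Filtered batches.}
In a well-conditioned kernel, a random batch containing a small constant fraction of the items usually changes the gain of a given item very little. We draw such a batch $B$ and keep the members whose gain is still high in the presence of all of $B$. By \eqref{eq:cramer}, this test needs only the diagonal of $L_{X\cup B}^{-1}$. A complete ordering takes $O(\log d)$ such tests.

{\bf A new partition for every factor.}
For $A=L_Y/\kappa$, write $A=H+F$. Here $H$ keeps the diagonal and the positions of the large entries of $L$, so all entries of $F$ are at most $h:=d^{-1/4}$ in absolute value. Colour the rows and the columns by independent uniformly random maps $\pi,\pi':Y\to[s]$, and define
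\begin{equation}\label{eq:S}
S_{ab}=H_{ab}+s\,F_{ab}\,\mathbf 1[\pi(a)=\pi'(b)] .
\end{equation}
Then $\E S=A$, and $S$ uses about a $1/s$ fraction of $F$. We replace $A^r$ by a product of $r$ independent copies of $S$. This can be a very poor approximation in norm, since each factor may multiply squared lengths by $s$. However, a single entry of the product has variance only $O(h^2s^r)$. So $s$ can be a small power of $d$.

{\bf Sharing random vectors.}
To extract the diagonal of the product, we need $m\gg s^n$ random vectors. Applying them one at a time would cost more than the sampling saves. But all items use the same vectors, and $S-H$ consists of $s$ dense blocks. We can therefore apply all the vectors at once. By Coppersmith's theorem \cite{cop}, for every $\delta>0$, an $N\times N$ matrix can be multiplied by an $N\times\lfloor N^{1/6}\rfloor$ matrix in $O(N^{2+\delta})$ operations.

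\subsection{Algorithm Description and Guarantee}

Algorithm~\ref{alg:gain} estimates the gains, and Algorithm~\ref{alg:greedy} builds the ordering.

\begin{algorithm}[ht]
\caption{Gain Estimation}\label{alg:gain}
\begin{algorithmic}[1]
\STATE {\bf Input:} set $Y$, number of colours $s$, number of random vectors $m$
\FOR{$\lceil32\log d\rceil$ independent repetitions}
\STATE Draw independent $S_1,\dots,S_n$ as in \eqref{eq:S}. If a colour class has more than $2d/s$ items, set $z\leftarrow0$ and skip this repetition without reading any entry.
\STATE Draw $V^{(0)}\in\{-1,+1\}^{Y\times m}$ uniformly.
\STATE $V^{(r)}\leftarrow S_rV^{(r-1)}$ for $r=1,\dots,n$
\STATE $z_i\leftarrow\sum_{r=0}^n\frac{c_r}m\sum_{t=1}^mV^{(0)}_{it}V^{(r)}_{it}$ for $i\in Y$
\ENDFOR
\STATE {\bf Output:} $\Delta_i=-\log\max\{\text{median of the values }z_i,\ 1/(2\kappa)\}$ for $i\in Y$
\end{algorithmic}
\end{algorithm}

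\begin{algorithm}[ht]
\caption{Filtered Batch-Greedy DPP Inference}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE {\bf Initialize:} $X\leftarrow$ empty list, $\rho\leftarrow\eta/(4\kappa)$, $J\leftarrow\lceil(\log\kappa)/\eta\rceil$
\FOR{$\tau=J\eta,(J-1)\eta,\dots,0$}
\FOR{$\lceil6(\log d)/\rho\rceil$ rounds}
\STATE Form $B$ by taking each $i\notin X$ independently with probability $\rho$.
\STATE Compute $\Delta$ by Algorithm~\ref{alg:gain} with $Y=X\cup B$.
\STATE Append to $X$, in any order, all $i\in B$ with $\Delta_i\ge\tau-2\eta$.
\ENDFOR
\ENDFOR
\STATE {\bf Output:} $X$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
Fix $\kappa\ge2$ and $\varepsilon\in(0,1/2]$. For large $d$ and every kernel with eigenvalues in $[1,\kappa]$, Algorithm~\ref{alg:greedy} outputs an $\varepsilon$-greedy ordering with probability at least $1-1/d$, under either of the following settings.
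\begin{itemize}
\item[(a)] With $s=1$ and $m$ a sufficiently large constant, it uses $O(\log^2d)$ products of $L$ with vectors and $O(d\log^2d)$ further time.
\item[(b)] With $s=\lfloor d^{1/(10n)}\rfloor$ and $m=\lfloor d^{1/8}\rfloor$, given access to the entries and the list of large entries, it runs in time $O(d^{2-1/(11n)})$.
\end{itemize}
\end{theorem}

For an incoherent kernel the list in (b) is empty. For any other kernel, one scan followed by (b) takes $O(d^2)$ time. For kernels with $O(1)$ nonzeros per row, (a) takes $O(d\log^2d)$ time, where the bound in \cite{hkps} is quadratic. The proof also shows that the thresholds $\tau$ at which the items are appended sum to $\log\det L$ within $\varepsilon d$.

\section{Sharing One Sample Among All Subsets}\label{sec:sketch}

Algorithm~\ref{alg:greedy} draws new samples in every round. If entries are sampled independently, then one sample can be shared by all subsets, including subsets chosen after seeing it.

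Split $A=L/\kappa=H+F$ as before, and let $s=\lfloor d^{1/(10n)}\rfloor$. For $t=1,\dots,n$, obtain $S_t$ from \eqref{eq:S} by replacing all the indicators with independent Bernoulli variables of mean $1/s$. The sketch is $(S_1,\dots,S_n)$, and the estimate is
\[
\Gamma(X)=c'_0|X|+\sum_{r=1}^nc'_r\tr\big((S_r)_X\cdots(S_1)_X\big).
\]

\begin{theorem}\label{thm:sketch}
Fix $\kappa\ge2$ and $\varepsilon\in(0,1/2]$. For large $d$ and every kernel with eigenvalues in $[1,\kappa]$, the following holds with probability at least $1-1/d$. The sketch has $O(d^{2-1/(10n)})$ nonzero entries, and
\[
|\Gamma(X)-\log\det L_X|\le\varepsilon|X|\qquad\text{for all }X\subseteq[d].
\]
It suffices to store $O(\log d)$ bits for each entry.
\end{theorem}

For an incoherent kernel, the sketch reads only the diagonal and random positions that do not depend on $L$. In particular it is a linear sketch.

\section{Lower Bounds}\label{sec:lower}

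A \emph{$q$-query algorithm} is a randomized algorithm of one of two kinds. It either reads at most $q$ entries of $L$, chosen adaptively, or it receives the values of at most $q$ linear functions of $L$, chosen independently of $L$. Its computation is unrestricted.

\begin{theorem}\label{thm:lower}
There are absolute constants $C,\varepsilon_0>0$ with the following property. Fix $\kappa\ge8$ and $\varepsilon\le\varepsilon_0$, and let $d$ be large. Consider either of two tasks: to estimate $\log\det L$ within $\varepsilon d$, or to output an $\varepsilon$-greedy ordering. If a $q$-query algorithm solves the task with probability at least $2/3$ on every incoherent kernel with eigenvalues in $[1,\kappa]$, then
\[
q\ge d^{\,2-C/(\sqrt\kappa\log(1/\varepsilon))} .
\]
\end{theorem}

The dependence on $\kappa$ remains if we abandon greedy selection and accept any constant ratio.

\begin{theorem}\label{thm:map}
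For every $\alpha\in(0,1)$ there are constants $C_\alpha,\kappa_\alpha$ with the following property. Fix $\kappa\ge\kappa_\alpha$, and let $d$ be large. Suppose that a $q$-query algorithm, given $k$ and any incoherent kernel with eigenvalues in $[1,\kappa]$ and $\OPT_k\ge k$, finds with probability at least $2/3$ a set $X$ of size $k$ with $\log\det L_X\ge\alpha\OPT_k$. Then $q\ge d^{\,2-C_\alpha/\sqrt\kappa}$.
\end{theorem}

When $\OPT_k\ge k$, inequality \eqref{eq:ratio} gives the ratio $1-1/e-\varepsilon$. So for every fixed $\alpha<1-1/e$, the problem in Theorem~\ref{thm:map} has time and query complexity $d^{2-\Theta(1/\sqrt\kappa)}$, with constants depending on $\alpha$.

\section{Proof of Theorems}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:greedy}}

{\bf Accuracy of the gains.}
Fix $Y$ and $i\in Y$. We first analyze one repetition of Algorithm~\ref{alg:gain} without the skipping rule. The indicators in \eqref{eq:S} are pairwise independent. Hence the entries of $S-A$ are centered and uncorrelated, with variances $(s-1)F_{ab}^2$. Since $\norm A\le1$, the rows and columns of $F$ have norm at most one. For fixed vectors $x,y$, it follows that
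\begin{equation}\label{eq:second}
\E\norm{Sx}^2\le s\norm x^2,\quad\E\norm{S^\top x}^2\le s\norm x^2,\quad\E\big(y^\top(S-A)x\big)^2\le sh^2\norm x^2\norm y^2 .
\end{equation}
Put $W_r=S_r\cdots S_1$ and $W_0=I$. We have
\begin{equation}\label{eq:tele}
W_r-A^r=\sum_{t=1}^rA^{r-t}(S_t-A)W_{t-1}.
\end{equation}
The $(i,i)$ entries of the summands are martingale differences. By \eqref{eq:second}, the $t$-th has second moment at most $h^2s^t$. Thus $\E(W_r-A^r)_{ii}^2\le nh^2s^n$.

Given $W_r$, the average $\frac1m\sum_tV^{(0)}_{it}V^{(r)}_{it}$ has mean $(W_r)_{ii}$ and variance at most $\norm{W_r^\top e_i}^2/m$. By \eqref{eq:second}, the expectation of this variance is at most $s^n/m$. Therefore
\[
\E\big(z_i-p_{\rm inv}(L_Y)_{ii}\big)^2\le\Big(\sum_r|c_r|\Big)^2s^n\Big(nh^2+\frac1m\Big).
\]
In setting (b), $s^n\le d^{1/10}$ and the right side tends to zero. In setting (a), it is as small as we wish for a large constant $m$. By a Chernoff bound, a repetition is skipped with probability $o(1)$. So in both settings, each repetition has error at most $\eta/(4\kappa)$ with probability at least $3/4$. By Hoeffding's inequality, the median has this accuracy with probability at least $1-d^{-4}$.

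Now $(L_Y^{-1})_{ii}\ge1/\kappa$, and \eqref{eq:poly} shows that $p_{\rm inv}(L_Y)_{ii}$ has relative error at most $\eta/4$. An accurate median thus has relative error at most $\eta/2$, and \eqref{eq:cramer} gives
\begin{equation}\label{eq:acc}
|\Delta_i-\Lambda_i(Y)|\le\eta .
\end{equation}
There are $O(\log d)$ calls, so \eqref{eq:acc} fails somewhere with probability $O(d^{-2})$. For the rest of the analysis, replace every inaccurate estimate by the true value. This changes the run only on that event.

{\bf Progress at one threshold.}
Consider a round, and an item $i\notin X$ with $\Lambda_i(X)\ge\tau$. Let $C$ be the Schur complement of $L_X$ in $L$. Its eigenvalues lie in $[1,\kappa]$, and $C_{ii}=e^{\Lambda_i(X)}$. With $B'=B\setminus\{i\}$,
\[
e^{\Lambda_i(X\cup B)}=C_{ii}-C_{i,B'}C_{B'}^{-1}C_{B',i}\ge C_{ii}-\sum_{l\in B'}C_{il}^2 .
\]
The last sum is independent of the event $i\in B$. Its mean is at most $\rho(C^2)_{ii}\le\rho\kappa C_{ii}=\eta C_{ii}/4$. By Markov's inequality, with probability at least $\rho/2$ we have both $i\in B$ and
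\[
\Lambda_i(X\cup B)\ge\tau+\log(1-\eta/2)\ge\tau-\eta .
\]
In that case $i$ is appended, by \eqref{eq:acc}.

Gains never increase. So an item that remains with gain at least $\tau$ after all rounds at threshold $\tau$ has missed this chance in every round. This has probability at most $(1-\rho/2)^{6(\log d)/\rho}\le d^{-3}$. With probability $1-O(d^{-2})$, therefore, every threshold $\tau$ ends with all remaining gains below $\tau$. Gains are nonnegative, so no item remains after $\tau=0$.

On this event, all remaining gains during threshold $\tau$ are at most $\tau+\eta$. An item $i$ appended at this threshold is preceded only by items of $X\cup B$. Its gain is therefore at least $\Lambda_i(X\cup B)\ge\tau-3\eta$. Since $4\eta=\varepsilon$, the ordering is $\varepsilon$-greedy.

{\bf Running time.}
There are $O(\log^2d)$ repetitions in total. In setting (a), $S_r=A$, and a repetition takes $O(1)$ products with $L$ and $O(d)$ further time.

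In setting (b), multiplying by $H$ costs $O(d^{3/2}m)=O(d^{13/8})$. Up to permutations, $S_r-H$ consists of $s$ blocks with sides at most $2d/s$, and $m\le(d/s)^{1/6}$. Reading the blocks and multiplying by Coppersmith's method costs $O(s(d/s)^{2+\delta})=O(d^{2+\delta}/s)$. Taking $\delta=1/(200n)$ gives the stated bound. \qed

\subsection{Proof of Theorem \ref{thm:sketch}}

The size bound follows from a Chernoff bound and the fact that $H$ has $O(d^{3/2})$ nonzeros.

Each $S_t-A$ is a sum of independent centered matrices, one for each entry, of norm at most $sh\le1$. The variances in any row or column sum to at most $s$. The matrix Bernstein inequality \cite{tropp} gives
\[
\Pr[\norm{S_t-A}\ge u]\le2d\exp\Big(-\frac{u^2}{2s+2u/3}\Big).
\]
Take $u=s-1$. Since $s$ is a power of $d$, with probability $1-O(d^{-3})$ we have $\norm{S_t}\le s$ for every $t$.

Fix a set $X$ of size $k\ge1$, and apply \eqref{eq:tele} to the submatrices indexed by $X$. The trace of the $t$-th summand is
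\[
\sum_{a,b\in X}(S_t-A)_{ab}G_{ba},\qquad G=(S_{t-1})_X\cdots(S_1)_X\,(A_X)^{r-t}.
\]
Condition on $S_1,\dots,S_{t-1}$, and suppose their norms are at most $s$. Then $\norm G_F^2\le ks^{2(n-1)}$. The terms of the sum are independent and centered, and each lies in an interval of length at most $sh|G_{ba}|$. By Hoeffding's inequality, the sum exceeds $khs^n\sqrt{2\log d}$ in absolute value with probability at most $2d^{-4k}$.

There are at most $d^k$ sets of size $k$ and at most $n^2$ pairs $(r,t)$. So with probability $1-O(d^{-3})$, every $X$ satisfies
\[
|\Gamma(X)-\tr p_{\log}(L_X)|\le|X|\cdot nhs^n\sqrt{2\log d}\sum_r|c'_r|=o(1)\cdot|X|,
\]
because $hs^n\le d^{-3/20}$. Rounding the stored entries to multiples of $d^{-3}$ changes each $S_t$ by at most $d^{-2}$ in norm. This changes each trace by at most $|X|\,n(s+1)^nd^{-2}$. Finally, \eqref{eq:poly} gives $|\tr p_{\log}(L_X)-\log\det L_X|\le\varepsilon|X|/2$. \qed

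\subsection{Proof of Theorem \ref{thm:lower}}

The hard kernels are sums of many random rank-one terms, hidden by a little noise. Their weights come from one of two distributions with the same low moments. We state three lemmas here and prove them in later subsections. Put $b=\kappa/4$.

\begin{lemma}\label{lem:moment}
Let $j\ge1$ be an integer and $\gamma\in(0,1/2]$. Put $x_0=\gamma b/j^2$ and $x_i=i^2b/j^2$ for $1\le i\le j$. There are distributions $\mu$ on $\{0,x_1,\dots,x_j\}$ and $\nu$ on $\{x_0,x_1,\dots,x_j\}$ such that:
\begin{itemize}
\item[(i)] their first $j$ moments agree;
\item[(ii)] each gives mass at most $4\gamma/i^2$ to $x_i$, for $i\ge1$;
\item[(iii)] the function $\Psi(w)=\E_\nu\log(1+w\lambda)-\E_\mu\log(1+w\lambda)$ satisfies, for $w>0$,
\[
w\Psi'(w)\ge\tfrac15\exp\big(-6j/\sqrt{\gamma bw}\big).
\]
\end{itemize}
\end{lemma}

Fix $j$ and $\gamma$, and let $D$ be a large even integer. Draw $\lambda_1,\dots,\lambda_{D/2}$ from $\mu$, and draw $u_1,\dots,u_{D/2}$ uniformly from $\{-1,+1\}^D$, all independently. Set
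\[
B=\frac1D\sum_{t=1}^{D/2}\lambda_tu_tu_t^\top,\qquad M=D\lceil\log^2D\rceil,\qquad\zeta=(\log D)^{-1/2}.
\]
Note that $|B_{xy}|\le b/2$. A \emph{$\mu$-block} is the following random symmetric $D\times D$ matrix $L$.
\begin{itemize}
\item Its diagonal entries equal $1+\zeta+\bar\lambda/2$, where $\bar\lambda$ is the common mean of $\mu$ and $\nu$.
\item Against entry queries, $L_{xy}$ for $x<y$ is $b$ times the average of $M$ random signs, each of mean $B_{xy}/b$.
\item Against linear measurements, $L_{xy}$ is instead Gaussian with mean $B_{xy}$ and variance $b^2/M$.
\end{itemize}
Given $B$, all these signs or Gaussians are independent. A \emph{$\nu$-block} is defined in the same way, with weights drawn from $\nu$.

\begin{lemma}\label{lem:block}
Let $\kappa\ge8$. With probability $1-o(1)$ as $D\to\infty$, a block of either type has eigenvalues in $[1,\kappa]$, has off-diagonal entries $O(\sqrt{(\log D)/D})$, and satisfies
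\[
I+B\preceq L\preceq(1+2\zeta)(I+B),\qquad\log\det L=\E\log\det(I+B)+o(D).
\]
Moreover, $\E_\nu\log\det(I+B)-\E_\mu\log\det(I+B)\ge D\,\Psi(1/4)/6$.
\end{lemma}

\begin{lemma}\label{lem:hide}
If $q\le D^{2-5/j}$, then the acceptance probabilities of any $q$-query algorithm on a $\mu$-block and on a $\nu$-block differ by $o(1)$.
\end{lemma}

Take $\varepsilon_0=e^{-96}$, $\gamma=1/2$ and $j=\lfloor\sqrt\kappa\log(1/\varepsilon)/96\rfloor\ge1$. The function $\Psi$ is increasing and $\Psi(0)=0$. Integrating Lemma~\ref{lem:moment}(iii) over $[1/8,1/4]$ gives
\[
\frac{\Psi(1/4)}6\ge\frac{\log2}{30}\,e^{-48j/\sqrt\kappa}\ge\frac{\sqrt\varepsilon}{50}\ge10\varepsilon .
\]
Form a $d\times d$ matrix as the direct sum of a block of size $D=d-O(1)$ and a known diagonal matrix. The diagonal part has one \emph{reference item} with entry $e^{t\varepsilon}$ for each integer $0\le t\le(\log\kappa)/\varepsilon$. It has one further entry equal to $1$ if this is needed to make $D$ even. By Lemma~\ref{lem:block}, the matrix is an incoherent kernel with probability $1-o(1)$. By the same lemma, an estimate of its log-determinant within $2\varepsilon d$ reveals the type of the block, except with probability $o(1)$.

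An $\varepsilon$-greedy ordering provides such an estimate. The gain of a reference item is always $t\varepsilon$. Just before a given step, let $a$ be the largest gain of an unplaced reference item, or $a=-\varepsilon$ if there is none. The item placed at this step has gain at least $a-\varepsilon$. Its gain is also at most $a+2\varepsilon$. Indeed, either $a+\varepsilon>\log\kappa$, or the reference item of gain $a+\varepsilon$ was placed earlier, while the current item was available. The gains sum to the log-determinant, so the values $a$ sum to an estimate within $2\varepsilon d$.

An algorithm for either task thus identifies the type with probability at least $2/3-o(1)$. Lemma~\ref{lem:hide} gives $q>D^{2-5/j}\ge d^{2-6/j}$. Since $j\ge\sqrt\kappa\log(1/\varepsilon)/192$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:map}}

Let $K$ be an absolute constant with $e^{-6}\log(K/4)/5\ge12$. Put $a=\alpha/(2\log(1+2K))$ and $G=\lceil4/a\rceil$. Choose $\gamma\le1/2$, depending only on $\alpha$, so small that
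\[
\beta:=\sum_{i\ge1}\frac{4\gamma}{i^2}\log\Big(1+\frac{4Ki^2}\gamma\Big)\le\frac\alpha{3G}.
\]
Let $j=\lfloor\sqrt{\gamma b/K}\rfloor$, and take $\kappa_\alpha\ge8$ large enough that $j\ge1$. Then $x_0\le4K$ and $x_i\le4Ki^2/\gamma$. Integrating Lemma~\ref{lem:moment}(iii) over $[1/K,1/4]$ gives $\Psi(1/4)\ge12$.

Let $D$ be the largest even integer with $GD\le d$, and let $k=D$. Instance $g\in[G]$ is the direct sum of $G$ independent blocks, padded with an identity matrix. Block $g$ is a $\nu$-block and the others are $\mu$-blocks. By Lemma~\ref{lem:block}, with probability $1-o(1)$ this is an incoherent kernel, and selecting block $g$ shows that $\OPT_k\ge D=k$.

We claim that a good solution must contain many items of block $g$. In each block, separate the terms of $B$ with $\lambda_t>x_0$. Adding one such term increases any principal log-determinant of a matrix $\succeq I$ by at most $\log(1+\lambda_t)$. By Lemma~\ref{lem:moment}(ii) and the law of large numbers, these increases total at most $\beta D$ per block, with probability $1-o(1)$. The other terms vanish in a $\mu$-block. In the $\nu$-block, their sum has diagonal entries at most $x_0/2\le2K$. Hadamard's inequality now shows that every $X$ of size $k$ satisfies
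\[
\log\det L_X\le|X\cap\text{block }g|\cdot\log(1+2K)+G\beta D+2\zeta D .
\]
So $\log\det L_X\ge\alpha D$ forces $|X\cap\text{block }g|\ge aD$ for large $d$. On instance $g$, the output therefore has this property with probability at least $2/3-o(1)$.

Now run the algorithm on $G$ independent $\mu$-blocks. We may assume that it always respects its query bound and outputs $k$ items. At most $1/a$ blocks can contain $aD$ of them. So for some $g$, the event $|X\cap\text{block }g|\ge aD$ has probability at most $1/(aG)\le1/4$. By simulating the other blocks, we obtain a $q$-query algorithm that distinguishes the two types of block $g$. Lemma~\ref{lem:hide} gives $q>D^{2-5/j}\ge d^{2-6/j}$, and $j\ge\frac14\sqrt{\gamma\kappa/K}$. \qed

\subsection{Proof of Lemma \ref{lem:moment}}

Lagrange interpolation at $x_0,\dots,x_j$ gives $P(0)=\sum_{i=0}^j\omega_iP(x_i)$ for all polynomials of degree at most $j$, where $\omega_i=\prod_{l\ne i}x_l/(x_l-x_i)$. We have $\omega_0>0$, and for $i\ge1$,
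\[
|\omega_i|=\frac\gamma{i^2-\gamma}\prod_{\substack{1\le l\le j\\ l\ne i}}\frac{l^2}{|l^2-i^2|}=\frac\gamma{i^2-\gamma}\cdot\frac{2(j!)^2}{(j-i)!\,(j+i)!}\le\frac{4\gamma}{i^2}.
\]
The weights sum to one, so
\[
W:=\sum_{\omega_i>0}\omega_i=1+\sum_{\omega_i<0}|\omega_i|\in[1,5].
\]
Let $\nu$ give mass $\omega_i/W$ to each $x_i$ with $\omega_i>0$. Let $\mu$ give mass $1/W$ to $0$ and mass $|\omega_i|/W$ to each $x_i$ with $\omega_i<0$. This proves (i) and (ii).

For (iii), let $P$ interpolate $1/(1+wx)$ at $x_0,\dots,x_j$. The polynomial $1-(1+wx)P(x)$ vanishes at these points and equals one at $-1/w$. Hence it equals $\prod_i(x_i-x)/(x_i+1/w)$. Evaluating at zero gives
\[
w\Psi'(w)=\E_\mu\frac1{1+w\lambda}-\E_\nu\frac1{1+w\lambda}=\frac{1-P(0)}W=\frac1W\prod_{i=0}^j\Big(1+\frac1{wx_i}\Big)^{-1}.
\]
With $z=j/\sqrt{bw}$, the product formula for $\sinh$ yields
\[
\prod_{i=0}^j\Big(1+\frac1{wx_i}\Big)\le\Big(1+\frac{z^2}\gamma\Big)\frac{\sinh\pi z}{\pi z}\le e^{2z/\sqrt\gamma+\pi z}\le e^{6z/\sqrt\gamma}.
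\]
This proves (iii). \qed

\subsection{Proof of Lemma \ref{lem:block}}

Write $L=(1+\zeta)I+B+E$. Given $B$, the entries of $E$ above the diagonal are independent, centered and sub-Gaussian with parameter $b/\sqrt M$. A symmetric matrix with such entries has norm $O(\sqrt{D/M})=O(1/\log D)$ with probability $1-o(1)$ \cite[Section 4.4]{ver}. The diagonal entries of $E$ equal $\bar\lambda/2-\frac1D\sum_t\lambda_t$, which is $O(D^{-1/3})$ with probability $1-o(1)$. Thus $\norm E\le\zeta$, which gives the two matrix inequalities.

The norm of $\frac1D\sum_tu_tu_t^\top$ converges in probability to $(1+1/\sqrt2)^2<3$ \cite{ybk}. Hence $\norm L\le1+2\zeta+3\kappa/4\le\kappa$. The bound on the off-diagonal entries follows from sub-Gaussian tails and a union bound. Changing one pair $(\lambda_t,u_t)$ changes $\log\det(I+B)$ by at most $\log(1+b)$, so the bounded differences inequality gives the stated concentration.

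To compare the expectations, change the laws of the weights from $\mu$ to $\nu$ one at a time. Let $B'$ be $B$ without its $t$-th term. Then
\[
\log\det(I+B)=\log\det(I+B')+\log(1+\lambda_tw),\qquad w=\tfrac1Du_t^\top(I+B')^{-1}u_t\in(0,1].
\]
Both $B'$ and $w$ are independent of $\lambda_t$, so the $t$-th change increases the expectation by $\E\Psi(w)$. Since $B'$ has rank below $D/2$, we have $\E w=\E\tr(I+B')^{-1}/D\ge1/2$. It follows that $\Pr[w\ge1/4]\ge1/3$. As $\Psi$ is nonnegative and increasing, each of the $D/2$ changes contributes at least $\Psi(1/4)/3$. \qed

\subsection{Proof of Lemma \ref{lem:hide}}

We use two tools. The first is hypercontractivity \cite[Chapter 9]{od}. If $f(u)=\sum_{x<y}f_{xy}u_xu_y$ for uniform signs $u$, then $\norm f_p\le p\norm f_2$ for all $p\ge1$. Expanding the exponential gives
\begin{equation}\label{eq:hyper}
\E e^{f(u)}\le\sum_{p\ge0}(e/6)^p\le2\qquad\text{whenever }\norm f_2\le1/6 .
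\end{equation}
The second says that adaptive queries nearly preserve square-root cancellation.

\begin{lemma}\label{lem:chaos}
Let $N\ge3$ and $p=\log_2(N+1)$. A deterministic algorithm adaptively reads a fixed number of distinct coordinates of a uniform $v\in\{-1,+1\}^N$. Let $Q_t$ be the set of the first $t$ coordinates read. For a family $\cH$ of $\ell$-element subsets of $[N]$, define
\[
Z_t(\cH)=\sum_{T\in\cH,\ T\subseteq Q_t}\ \prod_{e\in T}v_e,\qquad N_t(\cH)=|\{T\in\cH:T\subseteq Q_t\}| ,
\]
and $R(\cH)=\max_{t\ge0}|Z_t(\cH)|/\sqrt{N_t(\cH)}$, with $0/0=0$. Then $\norm{R(\cH)}_p\le(6p)^\ell$.
\end{lemma}

We may assume $q\ge1$. As before, change the laws of the weights one at a time. It suffices to show that each change moves the acceptance probability by $o(1/D)$. Fix the coins of the algorithm and all pairs $(\lambda_t,u_t)$ but one, which we call $(\lambda,u)$. We will show that, up to an error of $D^{-2}$, the acceptance probability given $\lambda\in[0,b]$ is a series
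\begin{equation}\label{eq:series}
\sum_{\ell\ge0}a_\ell(\lambda/b)^\ell\qquad\text{with }|a_\ell|\le\sqrt2\,\xi^\ell,\quad\xi=O(\log^2D)\cdot(q/D^2)^{1/4}.
\end{equation}
This proves the lemma. Indeed, $\xi=O(D^{-5/(4j)}\log^2D)$, and the terms with $\ell\le j$ have the same mean under $\mu$ and $\nu$. So the change is $O(\xi^{j+1}+D^{-2})=o(1/D)$.

{\bf Entry queries.}
Let a query to the pair $x<y$ reveal all $M$ of its signs, and assume that exactly $q$ distinct pairs are queried. Each sign has mean $c_{xy}+\theta u_xu_y/2$, where $\theta=2\lambda/(bD)$ and $c_{xy}\in[-1/2,1/2]$ is fixed. Such a sign can be generated from a sign of mean $\theta u_xu_y$. With probability $1/2$ we copy that sign, and otherwise we draw a new one of mean $2c_{xy}$.

Fix these auxiliary choices too; the bounds in \eqref{eq:series} are preserved when we average over them. We now have a deterministic algorithm that reads $qM$ out of $N=M\binom D2$ signs $v_e$. Given $u$, these are independent with means $\theta u_xu_y$. View each $e$ as an edge $xy$ of a multigraph on $[D]$.

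Let $\cH_\ell$ be the family of $\ell$-edge sets in which every vertex has even degree. If $Q$ is the set of edges read, the likelihood ratio of the transcript with respect to $\theta=0$ is
\[
\E_u\prod_{e=xy\in Q}(1+\theta v_eu_xu_y)=\sum_\ell\theta^\ell Z_{qM}(\cH_\ell).
\]
Hence the acceptance probability is a polynomial in $\theta$. Its $\ell$-th coefficient is at most $\E|Z_{qM}(\cH_\ell)|$ in absolute value, where $v$ is now uniform.

Next we count the even edge sets in $Q$. Put $\tau=1/(6M\sqrt q)$. For every set $P$ of $q$ queried pairs, \eqref{eq:hyper} gives
\[
\sum_\ell\tau^\ell N_{qM}(\cH_\ell)=\E_u\prod_{xy\in P}(1+\tau u_xu_y)^M\le\E_u\exp\Big(\tau M\sum_{xy\in P}u_xu_y\Big)\le2 .
\]
Thus $N_{qM}(\cH_\ell)\le2(6M\sqrt q)^\ell$ on every run. By Lemma~\ref{lem:chaos},
\[
\E|Z_{qM}(\cH_\ell)|\le\sqrt2\,\big(6p\sqrt{6M}\,q^{1/4}\big)^\ell .
\]
Since $\theta=(2/D)(\lambda/b)$, $p=O(\log D)$ and $M=O(D\log^2D)$, we obtain \eqref{eq:series}.

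{\bf Linear measurements.}
After subtracting fixed terms and rescaling, the algorithm sees $g+\theta\,w(u)$ with $\theta=\lambda\sqrt M/(bD)$. Here $g$ is a standard Gaussian vector in a fixed subspace of dimension at most $q$, and $w(u)$ is the orthogonal projection of $(u_xu_y)_{x<y}$ onto that subspace.

In an orthonormal basis, each coordinate of $w(u)$ is a quadratic form with $L^2$ norm one. With $p=2\log D$, hypercontractivity and Minkowski's inequality bound the $L^p$ norm of $\norm{w(u)}$ by $p\sqrt q$. So the event $\mathcal G=\{\norm{w(u)}\le ep\sqrt q\}$ has probability at least $1-D^{-2}$.

Let $\chi$ be the indicator of acceptance. Up to $D^{-2}$, the acceptance probability equals
\[
\psi(\theta)=\E_g\Big[\chi(g)\,\E_u\Big[\mathbf 1_{\mathcal G}(u)\exp\big(\theta\langle w(u),g\rangle-\theta^2\norm{w(u)}^2/2\big)\Big]\Big].
\]
This is an entire function of $\theta$. For complex $\theta$, the Cauchy--Schwarz inequality and Gaussian integration give
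\[
|\psi(\theta)|^2\le\E_{u,u'}\Big[\mathbf 1_{\mathcal G}(u')\exp\big(|\theta|^2\langle w(u),w(u')\rangle\big)\Big],
\]
where $u'$ is an independent copy of $u$. For fixed $u'$, the inner product is a quadratic form in $u$ with $L^2$ norm $\norm{w(u')}$. By \eqref{eq:hyper}, $|\psi(\theta)|\le\sqrt2$ on the disc $|\theta|^2\le1/(6ep\sqrt q)$. Cauchy's estimate bounds the $\ell$-th Taylor coefficient by $\sqrt2\,(6ep\sqrt q)^{\ell/2}$. Substituting $\theta=(\sqrt M/D)(\lambda/b)$ gives \eqref{eq:series}. \qed

\subsection{Proof of Lemma \ref{lem:chaos}}

Burkholder's inequality \cite{burk}, combined with Doob's, states that for $p\ge2$ a real martingale with $Z_0=0$ satisfies
\begin{equation}\label{eq:burk}
\Big\lVert\max_t|Z_t|\Big\rVert_p\le p\,\Big\lVert\Big(\sum_t(Z_t-Z_{t-1})^2\Big)^{1/2}\Big\rVert_p .
\end{equation}
We also use that the maximum of at most $N+1$ nonnegative random variables has $L^p$ norm at most $(N+1)^{1/p}=2$ times their largest $L^p$ norm.

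We induct on $\ell$. For $\ell=0$ we have $R(\cH)\le1$. For $\ell\ge1$, define $\cH_e=\{T\setminus\{e\}:e\in T\in\cH\}$ and $R^*=\max_eR(\cH_e)$. By induction, $\norm{R^*}_p\le2(6p)^{\ell-1}$. If $e_t$ is the $t$-th coordinate read, then
\[
Z_t(\cH)-Z_{t-1}(\cH)=v_{e_t}Z_{t-1}(\cH_{e_t}),\qquad N_t(\cH)-N_{t-1}(\cH)=N_{t-1}(\cH_{e_t}).
\]
In particular, $Z_t=Z_t(\cH)$ is a martingale. The count $N_t=N_t(\cH)$ is nondecreasing and is determined before $v_{e_t}$ is read. Also $(Z_t-Z_{t-1})^2\le(R^*)^2(N_t-N_{t-1})$.

For $a=0,\dots,N$, consider the martingale
\[
Z^{(a)}_t=\sum_{t'\le t}\mathbf 1[N_{t'}\le2^a]\,(Z_{t'}-Z_{t'-1}).
\]
Its squared increments sum to at most $(R^*)^22^a$. By \eqref{eq:burk}, the variable $U_a=2^{-a/2}\max_t|Z^{(a)}_t|$ satisfies $\norm{U_a}_p\le p\norm{R^*}_p$.

Whenever $N_t\ge1$, the choice $a=\lceil\log_2N_t\rceil\le N$ gives $Z_t=Z_t^{(a)}$ and $2^a\le2N_t$. Hence $R(\cH)\le\sqrt2\max_aU_a$, and
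\[
\norm{R(\cH)}_p\le\sqrt2\cdot2\cdot p\cdot2(6p)^{\ell-1}\le(6p)^\ell .
\]
This completes the induction. \qed

\section{Conclusion}

For incoherent kernels with constant condition number $\kappa\ge8$ and small constant $\varepsilon$, greedy MAP inference and log-determinant estimation have complexity $d^{2-\Theta(1/(\sqrt\kappa\log(1/\varepsilon)))}$. Without incoherence, an approximate greedy run still takes time linear in the size of the kernel, and all principal log-determinants still have a subquadratic sketch.

These results are asymptotic, and we report no experiments. The subquadratic algorithm has large constants and relies on fast rectangular matrix multiplication, whereas Theorem~\ref{thm:greedy}(a) needs only matrix-vector products. Our lower bounds cover entry queries and linear sketches, but not arbitrary encodings of the kernel. Whether such an encoding can store all principal log-determinants in nearly linear space remains open.

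\end{document}
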